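# The Minimum Noise for Bayesian Differential Privacy on an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian differential privacy requires each test on the output of a system to respond almost equally, with confidence $\gamma$, to two inputs drawn from a prior. The known guarantee for dynamical systems covers linear systems with Gaussian priors, and its noise power diverges with the horizon. We show that a finite noise-to-signal ratio suffices on an infinite horizon for every prior and every system, linear or not, even when $\delta=0$. We then prove converses for all unbiased mechanisms, including non-Gaussian, noncausal and input-dependent ones. In a wide parameter range, the minimax ratio is of order $\log(1/\delta)/(\varepsilon^2(1-\gamma))$, and a sinusoid of unknown frequency is a worst-case prior. For Gaussian priors, the factor $1/(1-\gamma)$ becomes its logarithm.

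## I. Introduction

Smart meters and networked controllers publish data with no fixed end time, so their privacy guarantees should not expire. Differential privacy [1] can be maintained for a stable linear system with noise that does not depend on the horizon [2], [3]. However, it protects only pairs of inputs within a prescribed distance.

Building on [4], Sugiura, Ito and Kashima [5] introduced Bayesian differential privacy (BDP) for dynamical systems, in which the two inputs are independent samples from a prior. For linear systems with Gaussian priors, they gave a sufficient condition on Gaussian noise and minimized the noise energy under that condition. The resulting power diverges with the horizon. They concluded that finite noise cannot handle an infinite horizon, and left this case for future work.

In this study, we show that finite noise does suffice for their definition, and we determine how much is needed. Write $\beta=1-\gamma$, and let $\rho$ be one plus the noise-to-signal power ratio.

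- For every system, prior and horizon, BDP with $\varepsilon\le1$ and $\delta\le\beta$ is achieved causally with
$$\rho\le \frac{C}{\varepsilon^2\beta}\min\Big\{\log\frac1\delta,\ \frac1\beta\Big\}$$
(Theorem 5).
- Our main result is that no unbiased mechanism does substantially better for a sinusoid of unknown frequency (Theorem 9). Under Assumption 6, the bound is sharp up to a constant if $\log(1/\delta)\le \beta^{-1}\log^{-6}(1/(\varepsilon\beta))$. For smaller $\delta$, including $\delta=0$, it is sharp up to logarithmic factors.
- For Gaussian priors, in the range of Corollary 13, the optimum over all unbiased mechanisms is of order $\varepsilon^{-2}\log(1/\beta)\log(1/\delta)$.

Recent prior-aware work on control systems uses pointwise maximal leakage for linear Gaussian models [6], [7]. For conventional differential privacy, Gaussian noise is known to be asymptotically optimal among additive noises in high dimension [8], [9]. Those converses do not transfer to BDP, where each test has its own exceptional set of inputs. We handle these sets with the exhaustion argument from Nikishin's factorization theorem [10]. Our random tests are inspired by the extractor lower bound of Radhakrishnan and Ta-Shma [11]. The mechanisms use familiar ideas: hiding among dummy data [12], analyzed here with an entropy inequality of Csiszár [13], and randomized response [14].

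Section II recalls BDP. Section III constructs the mechanisms, and Section IV proves the converses. Section V evaluates the designs numerically, and Section VI concludes.

*Notations.* Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. A prime denotes an independent copy. The standard Gaussian tail is $\mathsf Q$, and
$$\mathsf R(\varepsilon,\delta):=\frac{\mathsf Q^{-1}(\delta)+\sqrt{\mathsf Q^{-1}(\delta)^2+2\varepsilon}}{2\varepsilon}.$$

## II. Bayesian differential privacy for dynamical systems

For $T\in\mathbb Z_+\cup\{\infty\}$, let $U_T$ and $Y_T$ be the input and output sequences of a system up to time $T$. The system is any measurable causal map; the linear case is $Y_T=N_TU_T$. The input has a known prior $P$, and each $y(t)$ has a finite second moment. For finite $T$, the covariance of $Y_T$ is $\Sigma_Y$. We often omit the subscript $T$.

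A *mechanism* is a Markov kernel that produces a signal $Z=Y+W$ from $U$. For a bounded measurable function $\varphi$, put
$$K\varphi(u):=\mathbb E[\varphi(Z)\mid U=u].$$

**Definition 1.** Let $0<\gamma<1$, $\varepsilon>0$ and $0\le\delta<1$. A mechanism is *$(P,\gamma,\varepsilon,\delta)$-BDP* if every measurable test $\varphi$ with values in $[0,1]$ satisfies
$$\mathbb P\big[K\varphi(U)>e^\varepsilon K\varphi(U')+\delta\big]\le\beta:=1-\gamma. \tag{1}$$

**Remark 2.** In [5], the tests are indicators $1_{\mathcal S}$. We also let the attacker toss coins, since otherwise the noise-free release would qualify for every $\gamma\le3/4$.

The two versions coincide when the conditional laws of $Z$ have no atoms, as for all mechanisms in [5]. To see this, partition the output space into countably many cells of small diameter on which $\varphi$ is nearly constant. Include each cell in $\mathcal S$ independently, with probability equal to a value of $\varphi$ on it. As the partition is refined, $K1_{\mathcal S}(u)\to K\varphi(u)$ in probability. Fatou's lemma then gives (1).

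For a linear system with a Gaussian prior, the design in [5] is Gaussian noise with covariance
$$c(\gamma,T)^2\,\mathsf R(\varepsilon,\delta)^2\,\Sigma_Y, \tag{2}$$
where $c(\gamma,T)^2/2$ is the $\gamma$-quantile of the $\chi^2$ distribution with $\dim U_T$ degrees of freedom. This factor grows linearly in $T$.

**Remark 3.** In Definition 1, as in [5], the test is fixed before $(U,U')$ is drawn. The proof of (2) gives a stronger property, in which the test may depend on the pair, and this causes the growth in $T$. We do not claim that stronger property.

Definition 1 protects each fixed question about the whole trajectory. If a set $\mathcal A$ of inputs has prior probability $\alpha\in(0,1)$, then (1) implies that any attacker's answer satisfies
$$\mathbb P[\text{yes}\mid U\in\mathcal A]\le e^\varepsilon\,\mathbb P[\text{yes}\mid U\notin\mathcal A]+\delta+\frac{\beta}{\alpha(1-\alpha)}.$$

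## III. Design of mechanisms

### A. Formulation

We call a mechanism *unbiased* if $\mathbb E[W\mid U]=0$. This covers all centered additive noise, and allows the law of the noise to depend on the entire input. For finite $T$ with $\Sigma_Y\ne0$, its *power ratio* is
$$\rho:=\frac{\mathbb E|Z-\mathbb EY|^2}{\operatorname{Tr}\Sigma_Y}=1+\frac{\mathbb E|W|^2}{\operatorname{Tr}\Sigma_Y}.$$

**Problem 4.** Determine $\rho^*(\gamma,\varepsilon,\delta):=\sup\inf\rho$. The infimum is over unbiased BDP mechanisms, and the supremum is over systems, priors and finite horizons.

### B. Sufficient condition for noise scale

Let $Y^{(2)},Y^{(3)},\dots$ be the outputs for independent samples $U^{(2)},U^{(3)},\dots$ from the prior.

**Theorem 5.** For every system, prior and $T\in\mathbb Z_+\cup\{\infty\}$, the following mechanisms are causal and unbiased.

(a) Let $\delta>0$, and let $k$ be an integer with
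$$k\ge\frac{\log(1/(\beta\delta))}{\log(1+\beta\tanh^2(\varepsilon/4))}. \tag{3}$$
The noise $W=\sum_{i=2}^k(Y^{(i)}-\mathbb EY)$ gives $(P,\gamma,\varepsilon,\delta)$-BDP with $\rho=k$.

(b) Let $1/p=1+1/(\beta(e^\varepsilon-1))$. Using one coin toss for all time, set $Y^*=Y$ with probability $p$ and $Y^*=Y^{(2)}$ otherwise. Then $Z=\mathbb EY+(Y^*-\mathbb EY)/p$ is $(P,\gamma,\varepsilon,0)$-BDP with $\rho=p^{-2}$.

*Proof.* Causality, unbiasedness and the values of $\rho$ are immediate. Fix a test $\varphi$ and put $s=\mathbb E\varphi(Z)$. We may assume $s>0$.

(a) If $s\le\beta\delta$, Markov's inequality gives (1). Otherwise, consider the law of $(U,U^{(2)},\dots,U^{(k)})$ with density $\varphi(Z)/s$ relative to $P^{\otimes k}$. Its relative entropy is at most $\log(1/s)$. Since $Z$ is symmetric in the $k$ inputs, every marginal has density $f=K\varphi/s$. Relative entropy with respect to a product measure is superadditive, so
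$$k\,\mathbb E[f\log f]\le\log(1/s).$$

Put $m=\mathbb E\sqrt f$ and $\tau=\tanh(\varepsilon/4)$. Jensen's inequality under $fP$ and (3) give
$$m^{-2}\le e^{\mathbb E[f\log f]}\le1+\beta\tau^2.$$
Thus $\operatorname{Var}\sqrt f=1-m^2\le\beta\tau^2m^2$. Since $(1+\tau)/(1-\tau)=e^{\varepsilon/2}$, the event in (1) requires $\sqrt{f(U)}>(1+\tau)m$ or $\sqrt{f(U')}<(1-\tau)m$. By Chebyshev's inequality, these two probabilities sum to at most $\beta$.

(b) Here $K\varphi=p\psi+(1-p)s$ for some $\psi\ge0$ with mean $s$. The event in (1) requires $p\psi(U)>(e^\varepsilon-1)(1-p)s$, that is, $\psi(U)>s/\beta$. Markov's inequality completes the proof. ∎

For a linear system, mechanism (a) can be implemented at the input without knowledge of the system.

## IV. Minimum noise

**Assumption 6.** With $\ell:=\log(1/(\varepsilon\beta))$,
$$0<\varepsilon\le1,\qquad \beta\le2^{-8},\qquad 0\le\delta\le(\varepsilon^2\beta)^2,\qquad \beta\ell\le1.$$

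This assumption holds throughout the section. Its last condition excludes only $\varepsilon<e^{-1/\beta}/\beta$. Some upper bound on $\delta$ is necessary, because releasing $\mathbb EY+(Y-\mathbb EY)/\delta$ with probability $\delta$, and $\mathbb EY$ otherwise, is BDP with $\rho=1/\delta$.

### A. A common exceptional set

We first show that (1) improves to a tail bound after removing one set of inputs, which is the same for all tests. For bounded measurable $\varphi$, let $m_\varphi$ be a median of $K\varphi(U)$, and define the seminorm
$$\|\varphi\|:=\varepsilon\,\mathbb E|\varphi(Z)|+\delta\sup|\varphi|.$$

**Lemma 7.** Every BDP mechanism has a set $G$ of inputs with $P(G)\ge1-128\beta\ge1/2$ such that
$$\mathbb P\big[U\in G,\ |K\varphi(U)-m_\varphi|>16\nu x\big]\le192\beta/x$$
for all $x\ge1$, all $\nu>0$ and all $\varphi$ with $\|\varphi\|\le\nu$.

*Proof.* First let $\varphi\ge0$ and $M=\sup\varphi$. By (1) and independence, each of the events
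$$K\varphi(U)>e^\varepsilon m_\varphi+\delta M,\qquad m_\varphi>e^\varepsilon K\varphi(U)+\delta M$$
has probability at most $2\beta$. Since $m_\varphi\le2\mathbb E\varphi(Z)$ and $e^\varepsilon-1\le2\varepsilon$, outside these events we have $|K\varphi(U)-m_\varphi|\le4\|\varphi\|$.

Put $\Delta\varphi(u,u')=K\varphi(u)-K\varphi(u')$ and $P_2=P\otimes P$. Splitting a signed $\varphi$ into its positive and negative parts gives
$$P_2\big(|\Delta\varphi|>16\|\varphi\|\big)\le b:=16\beta. \tag{4}$$

Call a set $E$ of pairs *exposed* if $P_2(E)>0$ and some $\varphi$ satisfies
$$|\Delta\varphi|>1\ \text{ on }E,\qquad 16\|\varphi\|\le\min\{1,P_2(E)/(3b)\}.$$
By (4), an exposed set has measure at most $b$. Take a maximal disjoint family of exposed sets. It is countable; let $\mathcal E$ be its union.

We claim that $P_2(\mathcal E)\le2b$. Otherwise, finitely many members $E_i$, with associated functions $\varphi_i$, have total measure in $(2b,3b]$. For independent fair signs $\sigma_i$, the function $\varphi=\sum_i\sigma_i\varphi_i$ has $16\|\varphi\|\le1$. At each point of $E_i$, at least one of the two values of $\sigma_i$ gives $|\Delta\varphi|>1$, whatever the other signs are. Hence some choice of signs has $P_2(|\Delta\varphi|>1)>b$, contradicting (4).

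For $\varphi,\nu,x$ as in the statement, maximality now gives
$$P_2\big(\{|\Delta\varphi|>16\nu x\}\setminus\mathcal E\big)\le3b/x, \tag{5}$$
since otherwise $\varphi/(16\nu x)$ would expose this set.

Let $G$ consist of the inputs $u$ whose section $\mathcal E_u$ has measure at most $1/4$. Then $P(G^c)\le8b$. If $u\in G$ and $|K\varphi(u)-m_\varphi|>16\nu x$, the section at $u$ of the set in (5) has measure at least $1/2-1/4$. Fubini's theorem gives the bound $12b/x$. ∎

We write $\mathbb P_G$ and $\mathbb E_G$ for conditioning on $U\in G$, so that $\mathbb P_G\le2\mathbb P$. Below we consider sequences of priors and BDP mechanisms with fixed $\gamma,\varepsilon,\delta$, and $o(1)$ refers to the sequence.

**Lemma 8.** Fix $M\ge1$ with $\delta M\le\varepsilon$ and $\beta J\le4$, where $J:=1+\log(M/\varepsilon)$. Let $\theta$ be independent of $(U,Z)$, and let $\varphi_\theta$ take values in $[0,M]$. Suppose that
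$$\mathbb E\varphi_\theta(Z)\le1,\qquad \mathbb E\big|\operatorname{Cov}_\theta(\varphi_\theta(Z),\varphi_\theta(Z'))\big|=o(1). \tag{6}$$
Put $F=K\varphi_\theta(U)$ and $\mu=\mathbb E_GF$. For an absolute constant $C_0\ge1$, uniformly in $x\ge1$,
$$\mathbb P_G[\,|F-\mu|>C_0\varepsilon x\,]\le C_0\beta/x+o(1), \tag{7}$$
$$\mathbb E_G(|F-\mu|-C_0\varepsilon)_+\le C_0\varepsilon\beta J+o(1). \tag{8}$$

*Proof.* By (6), both $\mathbb E[\varphi_\theta(Z)\mid\theta]$ and $\mu_\theta:=\mathbb E_G[\varphi_\theta(Z)\mid\theta]$ have variance $o(1)$. Thus $\|\varphi_\theta\|\le3\varepsilon$ and $|\mu_\theta-\mu|\le\varepsilon$, except on a set of $\theta$ of probability $o(1)$.

For any other $\theta$, write $m=m_{\varphi_\theta}$. Lemma 7 gives
$$\mathbb P_G[\,|F-m|>48\varepsilon x\mid\theta\,]\le384\beta/x.$$
As $|F-m|\le M$, integration gives $\mathbb E_G[(|F-m|-48\varepsilon)_+\mid\theta]\le C\varepsilon\beta J$. In particular $|m-\mu_\theta|\le C\varepsilon$, so we may replace $m$ by $\mu$ after enlarging the constants. The exceptional values of $\theta$ contribute $o(1)$ because $M$ is fixed. ∎

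### B. Necessary condition for noise scale

**Theorem 9.** Suppose that the prior is uniform on $n$ inputs whose outputs are orthogonal and have the same nonzero norm. If $n\ge n_0(\gamma,\varepsilon,\delta)$, every unbiased BDP mechanism satisfies
$$\rho\ge\frac{c}{\varepsilon^2\beta}\min\Big\{\log\frac1\delta,\ \frac1{\beta\ell^6}\Big\}. \tag{9}$$

The attacker in the proof marks a random fraction $\beta$ of the inputs and tests whether the posterior favors them. We use Harris's inequality [15]: two nondecreasing functions of independent Bernoulli variables have nonnegative covariance.

*Proof.* After scaling and rotation, $U$ is uniform on $\{1,\dots,n\}$ and $Y$ is the basis vector $e_U$. Then $\rho\ge\mathbb E|Z|^2$. Set
$$L=10^{-5}\min\{\log(1/\delta),\,1/(\beta\ell^6)\},\qquad r_*=\sqrt{L/\beta}.$$
Fix $k$, and suppose that for arbitrarily large $n$ there is an unbiased BDP mechanism with $\mathbb E|Z|^2\le k$. Put $s=r_*/(2\sqrt k)$. It suffices to prove $s\le C\varepsilon$.

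*Step 1: The posterior.* Let $\pi_i(z)=\mathbb P[U=i\mid Z=z]$ and
$$\kappa_i=\mathbb E[\pi_i(Z)\mid U=i]=n\,\mathbb E\pi_i(Z)^2.$$
Unbiasedness and the Cauchy–Schwarz inequality give
$$1=n\,\mathbb E[Z_i\pi_i(Z)]\le(n\,\mathbb EZ_i^2\,\kappa_i)^{1/2}.$$
Hence $I=\{i:\kappa_i\ge1/(4k)\}$ has at least $3n/4$ elements, and $\mathbb P_G[U\in I]\ge1/2$.

Define the following functions of $z$:
$$a_i=\frac{\pi_i\,1_I(i)}{2\sqrt k\,\kappa_i},\qquad \omega=|a|,\qquad r_i=\frac{r_*a_i}{\omega},$$
with $r_i=0$ if $\omega=0$. They satisfy $\beta\sum_ir_i^2\le L$ and
$$\mathbb E\omega^2\le1,\qquad \mathbb E[\omega r_U\mid U]=s\,1_I(U),\qquad \mathbb E\langle a(Z),a(Z')\rangle\le4k/n. \tag{10}$$

We sort the $r_i$ by size. Class $0$ is $[0,1]$, and class $j\ge1$ is $(2^{j-1},2^j]$. Only $j=0$ and the indices with $2^{j-1}<r_*$ occur. Let $t_i=t_i^{(j)}\in[0,1]$ equal $2^{-j}r_i$ if $r_i$ is in class $j$, and $0$ otherwise. Put
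$$\Omega=(1+r_*)/\varepsilon,\qquad q_j=\mathbb E_G\big[\omega\,t_U^{(j)}\,1\{\omega\le\Omega\}\big].$$
By (10), $\mathbb E_G[\omega r_U1\{\omega>\Omega\}]\le2r_*/\Omega\le2\varepsilon$. Therefore
$$\sum_j2^jq_j\ge s/2-2\varepsilon. \tag{11}$$

*Step 2: A test for class $j$.* Set
$$H=2^j(j+1)^3,\qquad h_i=Ht_i,\qquad E_j=4L\,2^{-j}(j+1)^4\le162L.$$
Since $r_*\le10^{-5/2}/(\beta\ell^3)$, we have $j+1\le2\ell$, $1+r_*\le1/\beta$ and $\beta H\le1$. For independent Bernoulli$(\beta)$ variables $\xi_i$, define
$$X_i=\frac{1+h_i\xi_i}{1+\beta h_i},\qquad M=2H\Omega\,e^{2E_j+1},\qquad \varphi_\xi=\min\Big\{\omega\prod_iX_i,\ M\Big\}.$$

We check the hypotheses of Lemma 8. From $1+r_*\le2e^L\beta^{-1/2}$ we get $M\le11e^{325L}/(\varepsilon\beta^{3/2})$. Hence
$$\delta M\le\frac{11\,\delta^{0.99}}{\varepsilon\beta^{3/2}}\le11\,\varepsilon\beta^{0.48}\le\varepsilon.$$
Also $J\le3\ell+2E_j$, so $\beta J\le4$. Since $\mathbb E_\xi X_i=1$, we have $\mathbb E\varphi_\xi(Z)\le\mathbb E\omega\le1$.

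Both $\varphi_\xi$ and $\omega\prod_iX_i-\varphi_\xi$ are nondecreasing in $\xi$. By Harris's inequality, truncation therefore cannot increase the covariance, and
$$0\le\operatorname{Cov}_\xi(\varphi_\xi(z),\varphi_\xi(z'))\le\omega(z)\omega(z')\big(e^{\beta\langle h(z),h(z')\rangle}-1\big)\le e^{(j+1)^6L}\langle a(z),a(z')\rangle.$$
Together with (10), this proves (6).

Write $\Pi=\prod_{i\ne U}X_i$. For $x\in\{0,1\}$, let
$$\Pi^x=\frac{1+xh_U}{1+\beta h_U}\,\Pi,\qquad F^x=\mathbb E[\min\{\omega\Pi^x,M\}\mid U,\xi].$$
Then $F=F^{\xi_U}$, and $\xi_U$ is Bernoulli$(\beta)$ and independent of $(U,F^0,F^1)$. Put $D=F^1-F^0\ge0$. Conditioning (7) and (8) on $\xi_U$ gives, uniformly in $y>0$,
$$\mathbb P_G[D>y]\le C\varepsilon/y+o(1), \tag{12}$$
$$\mathbb E_G(|F^0-\mu|-C_0\varepsilon)_+\le C\varepsilon\beta J+o(1). \tag{13}$$

*Step 3: Marking the true input changes the test on average.* Define
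$$S=\mathbb E\big[\omega t_U\Pi^0\,1\{\omega\Pi^1\le M\}\mid U,\xi\big],\qquad B=\mathbb E\big[t_U\min\{\omega\Pi^0,M\}\mid U,\xi\big].$$
Since $\Pi^1-\Pi^0=Ht_U\Pi^0$, we have
$$S\le\min\{D/H,\ B\}. \tag{14}$$

The concavity bound $\log(1+\beta h)\ge\beta\log(1+h)$ gives $\mathbb E_\xi[X_i\log X_i]\le\beta h_i\log(1+h_i)$. These terms sum to at most $E_j$. For $j=0$, this follows from $\log(1+h)\le h$. For $j\ge1$, use
$$t_i\le2t_i^2,\qquad \beta\sum_it_i^2\le4^{-j}L,\qquad \log(1+H)\le2(j+1).$$
It follows that $\mathbb E_\xi[\Pi(\log\Pi)_+]\le E_j+1/e$, and so
$$\mathbb E_\xi\big[\Pi\,1\{\Pi\le e^{2E_j+1}\}\big]\ge1/2.$$
As $\Pi^0\ge\Pi/2$ and $\Pi^1\le2H\Pi$, the choice of $M$ yields
$$\mathbb E_GS\ge q_j/4. \tag{15}$$

*Step 4: Rare markings contribute little.* Let $b=\mathbb E[B\mid U]$ and $f=\mathbb E[F^0\mid U]$. By (10), $b\le s$. Given $U$, both $B$ and $F^0-B$ are nondecreasing in $\xi$. So is $\chi=1\{B-b>2C_0\varepsilon\}$. Harris's inequality for $\chi$ and $F^0-B$ gives
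$$\mathbb E_G(B-b-2C_0\varepsilon)_+\le\mathbb E_G[\chi\,(F^0-f-2C_0\varepsilon)].$$
The right-hand side is at most
$$\mathbb E_G(|F^0-\mu|-C_0\varepsilon)_++\mathbb E_G(|f-\mu|-C_0\varepsilon)_+.$$
By Jensen's inequality, the second term is at most the first. With $\bar B=s+2C_0\varepsilon$, (13) therefore implies
$$\mathbb E_G(B-\bar B)_+\le C\varepsilon\beta J+o(1). \tag{16}$$

*Step 5: Summing the classes.* By (14), $S\le\min\{D/H,\bar B\}+(B-\bar B)_+$. Integrating (12) gives
$$\mathbb E_G\min\{D,H\bar B\}\le\varepsilon+C\varepsilon\log(H\bar B/\varepsilon)+o(1)\le C\varepsilon(j+1)\log(e+s/\varepsilon)+o(1).$$
Combining this with (15) and (16),
$$2^jq_j\le\frac{C\varepsilon\log(e+s/\varepsilon)}{(j+1)^2}+C\varepsilon\beta\big(2^j\ell+L(j+1)^4\big)+o(1).$$
The number of classes does not depend on $n$. Moreover,
$$\beta\ell\sum_j2^j\le C\beta\ell(1+r_*)\le C,\qquad \beta L\sum_j(j+1)^4\le C\beta L\ell^5\le C.$$
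Sum over $j$, use (11), and let $n\to\infty$. We obtain $s/\varepsilon\le C\log(e+s/\varepsilon)$, and hence $s\le C\varepsilon$. ∎

**Example 10.** Let $y(t)=u(t)=\cos(2\pi it/(2n+1))$, where the private frequency index $i$ is uniform on $\{1,\dots,n\}$. Theorem 9 applies whenever $T+1$ is a multiple of $2n+1$. It also applies to the restriction of any infinite-horizon mechanism to these horizons.

For this prior, Gaussian noise with covariance $\sigma^2\Sigma_Y$ fails for every fixed $\sigma$ when $n$ is large. In the coordinates of the proof, all its entries are $O(\sigma\sqrt{\log n/n})$ with high probability, so the largest coordinate of $Z$ reveals the frequency.

Theorems 5 and 9 give the following answer to Problem 4.

**Corollary 11.** Under Assumption 6,
$$c\min\Big\{\log\frac1\delta,\frac1{\beta\ell^6}\Big\}\le\varepsilon^2\beta\,\rho^*\le C\min\Big\{\log\frac1\delta,\frac1\beta\Big\}.$$
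In particular, if $\log(1/\delta)\le1/(\beta\ell^6)$, then
$$\rho^*=\Theta\!\left(\frac{\log(1/\delta)}{\varepsilon^2(1-\gamma)}\right),$$
and the additive noise of Theorem 5(a) attains this order.

### C. Gaussian priors

We next give a lower bound for every prior whose output energy is concentrated and spread over many directions.

**Theorem 12.** Let $\log(1/\delta)\le\beta^{-1/2}$. Suppose that, as $T\to\infty$,
$$\frac{\lambda_{\max}(\Sigma_Y)}{\operatorname{Tr}\Sigma_Y}\to0,\qquad \mathbb E\Big(\frac{|Y-\mathbb EY|}{\sqrt{\operatorname{Tr}\Sigma_Y}}-1\Big)^2\to0. \tag{17}$$
Then, for all large $T$, every unbiased BDP mechanism has
$$\rho\ge c\,\varepsilon^{-2}\log(1/\beta)\log(1/\delta).$$

*Proof.* Normalize so that $\mathbb EY=0$ and $\mathbb E|Y|^2=1$. Fix $k$, and suppose that $\mathbb E|Z|^2\le k$ along a sequence $T\to\infty$. Put $a=\mathbb E[Y1_G(U)\mid Z]$ and $\kappa=\mathbb E|a|^2$. Unbiasedness and (17) give
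$$\sqrt{k\kappa}\ge\mathbb E\langle Z,a\rangle=\mathbb E[|Y|^21_G(U)]\ge1/2-o(1). \tag{18}$$

Write $a=\sqrt\kappa\,\omega v$ and $Y=|Y|\hat y$, with $\omega\ge0$ and unit vectors $v,\hat y$. Let $\eta=\langle v,\hat y\rangle$. Then $\mathbb E\omega^2=1$. Since $\mathbb E[\langle a,Y\rangle1_G(U)]=\kappa$, (17) gives
$$\mathbb E_G[\omega\eta]\ge\sqrt\kappa-o(1).$$
Also $\mathbb E[aa^\top]\preceq\Sigma_Y$, so $\mathbb E\langle a,a'\rangle^2\le\lambda_{\max}(\Sigma_Y)=o(1)$.

Let $\theta$ be a standard Gaussian vector, and set $\Lambda=\log(1/\delta)$, $\lambda=\sqrt{\Lambda/30}$ and $M=\varepsilon/\delta$. Define
$$\tilde\varphi_\theta=\omega\,e^{\lambda\langle\theta,v\rangle-\lambda^2/2},\qquad \varphi_\theta=\min\{\tilde\varphi_\theta,M\}.$$
Gebelein's inequality [16] bounds the absolute correlation between functions of two jointly Gaussian variables by that of the variables themselves. The covariance in (6) is therefore at most $e^{\lambda^2}|\langle a,a'\rangle|/\kappa$ in absolute value. Thus Lemma 8 applies, with $J=1+\Lambda$.

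The variable $x=\langle\theta,\hat y\rangle$ is standard Gaussian and independent of $(U,Z)$. Put
$$t=\tfrac12\sqrt{\log(1/\beta)}\ge1,\qquad w(x)=(x-t)_+-\mathbb E(x-t)_+.$$
Then $\mathbb Ew=0$, $\mathbb Ew^2\le1$ and $\mathbb E|w|\le2\mathsf Q(t)/t$. Shifting the Gaussian vector and using the convexity of $w$,
$$\mathbb E_\theta[\tilde\varphi_\theta w(x)]=\omega\,\mathbb E_\theta w(x+\lambda\eta)\ge\lambda\,\mathsf Q(t)\,\omega\eta.$$
The error from truncation is at most
$$\mathbb E_G[\tilde\varphi_\theta^2|w|]/M\le2e^{3\lambda^2}/M=2\delta^{0.9}/\varepsilon\le2\varepsilon\beta.$$

On the other hand, $\mathbb E_G[\varphi_\theta w]=\mathbb E_G[(F-\mu)w]$. The event $|w|>3\sqrt\Lambda$ has probability at most $\delta^{9/2}$, so it contributes at most $M\delta^{9/4}\le\varepsilon\beta$. On its complement we use (8). Altogether,
$$\lambda\,\mathsf Q(t)\sqrt\kappa\le C\varepsilon\big(\mathsf Q(t)/t+\beta\Lambda^{3/2}\big)+o(1).$$
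Since $\mathsf Q(t)\ge c\beta^{1/8}/t$, we have $\beta\Lambda^{3/2}\le\beta^{1/4}\le C\mathsf Q(t)/t$. Hence $\sqrt\kappa\le C\varepsilon/(\lambda t)+o(1)$, and (18) gives $k\ge c\lambda^2t^2/\varepsilon^2$. ∎

**Corollary 13.** Let $y$ be a nonzero Gaussian signal obtained by passing white noise through a stable linear filter and a stable linear system, both initially at rest. Let $\log(1/\delta)\le\beta^{-1/2}$. For all large $T$, the infimum of $\rho$ over unbiased BDP mechanisms is
$$\Theta\big(\varepsilon^{-2}\log(1/\beta)\log(1/\delta)\big).$$
This order is attained by $W\sim\mathcal N(0,\sigma^2\Sigma_Y)$ with
$$\sigma^2=4\log(1/\beta)\,\mathsf R(\varepsilon,\delta)^2. \tag{19}$$

*Proof.* Here $\lambda_{\max}(\Sigma_Y)$ is bounded by the squared $H^\infty$-norm of the cascade, while $\operatorname{Tr}\Sigma_Y\to\infty$. Also $\operatorname{Var}|Y|^2=2\operatorname{Tr}\Sigma_Y^2$. Thus (17) holds, and Theorem 12 gives the lower bound.

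The upper bound is a standard concentration argument. Write $Y=\Sigma_Y^{1/2}X$ in law, with $X$ standard Gaussian. For a test with nonconstant response, write $K\varphi=\mathsf Q(g(X))$. The Neyman–Pearson lemma shows that $g$ is $1/\sigma$-Lipschitz; see also [17]. A centered $\lambda$-Lipschitz function of a standard Gaussian vector exceeds $z>0$ with probability at most $e^{-z^2/(2\lambda^2)}$ [18]. Hence
$$\mathbb P[g(X')-g(X)>1/\mathsf R]\le e^{-\sigma^2/(4\mathsf R^2)}=\beta.$$
The scalar Gaussian mechanism [2] gives $\mathsf Q(z-1/\mathsf R)\le e^\varepsilon\mathsf Q(z)+\delta$ for every $z$, which proves (1). Finally, $\mathsf R^2\le C\varepsilon^{-2}\log(1/\delta)$. ∎

The privacy of (19) uses only $\varepsilon>0$ and $0<\delta<1/2$. It extends to $T=\infty$ by Fatou's lemma, since every test is an $L^1$ limit of finite-horizon tests. The covariance shape found in [5] is thus order-optimal among all unbiased mechanisms, once its scale is replaced by (19).

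## V. Numerical example

The example in [5] has a scalar input, $\gamma=0.5$, $\varepsilon=100$ and $\delta=0.1$, so that $\mathsf R\approx0.0774$. The design (2) has noise-to-signal ratio about $1.2$ at $T=100$ and about $120$ at $T=10^4$. The design (19) has ratio about $0.017$ at every horizon.

For the stricter choice $\gamma=0.9999$, $\varepsilon=1$ and $\delta=10^{-8}$, the formulas give the following values.

| Design | Prior | Noise-to-signal ratio |
|---|---|---|
| (2) | Gaussian | more than $64(T+1)$ |
| (19) | Gaussian | $1.2\times10^3$ |
| Theorem 5(a) | arbitrary | $4.6\times10^6$ |
| Theorem 5(b), with $\delta=0$ | arbitrary | $3.4\times10^7$ |

These are sufficient values. The constants in our converses are not optimized, so they certify the growth rates rather than these numbers.

## VI. Conclusion

Bayesian differential privacy can be maintained forever at a finite noise-to-signal ratio, for every system and prior. We determined the minimax ratio over all unbiased mechanisms up to constants in a wide range, and up to logarithmic factors down to $\delta=0$. The cost of confidence is $\log(1/(1-\gamma))$ for filtered Gaussian noise and $1/(1-\gamma)$ for a sinusoid of unknown frequency. The sharp constants, the logarithmic gap for very small $\delta$, and converses for large $\varepsilon$ remain open.
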